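# TWO IS THE PARAMETERIZED APPROXIMATION THRESHOLD FOR MULTILAYER CORRELATION CLUSTERING WITH $k$ PARTITIONS, PROBABILITY WEIGHTS, AND GENERAL NORMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Conflicting layers of pairwise evidence can be summarized by $k$ partitions: each layer pays for the partition that fits it best, and a norm of these costs is minimized. For probability weights, we determine the best factor achievable over all monotone norms in time fixed-parameter tractable in $k$. For every monotone norm with efficiently approximable subgradients, we give a randomized $(2+\varepsilon)$-approximation in time $2^{O_\varepsilon(k\log^2 2k)}N^{O_\varepsilon(1)}$, where $N$ is the input length. Conversely, factor $2-\varepsilon$ is W[1]-hard for the norm that takes the largest total cost of a group of layers, even when every layer is itself a partition. The algorithm uses a strengthened cluster relaxation, consisting of mixtures of covers whose large clusters are integral. For $k=1$, it improves the $(2.030+\varepsilon)$-approximation for $\ell_p$ objectives and needs no computer-assisted proof. The same threshold holds for choosing $k$ rankings or $k$ binary strings.

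## 1 INTRODUCTION

Correlation clustering turns inconsistent similarity judgments into a partition that contradicts as few of them as possible (Bansal et al., 2004). When the judgments come from several sources, the multilayer model of Miyauchi et al. (2026) keeps a separate cost for each source and minimizes a norm of the cost vector. Sources can also disagree systematically, in which case no single partition describes them well. Network models account for this by letting sets of layers share a partition (Stanley et al., 2016).

We study the corresponding optimization problem. The output consists of $k$ partitions, each layer uses the cheapest one, and the objective is an arbitrary monotone norm of the layer costs. Weights satisfy the probability constraint, so the two possible costs of a pair add up to one. For $k=1$ and an $\ell_p$ norm, this is multilayer correlation clustering. A basic asymmetric example is the *worst-group norm*: the layers come in groups, and we minimize the largest total cost of a group.

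For one partition, Miyauchi et al. (2026) obtain factor 4. Anonymous (2026) improves this to $2.030+\varepsilon$ by rounding a fractional cluster cover for all layers at once, and shows that this relaxation has gap at least 2. Neither work treats $k>1$. They also leave open whether factor two can be reached, and whether it limits anything other than a particular relaxation.

**The obstacle: two losses that compound.** While searching for $k$ partitions, an algorithm does not know which layers each partition must serve. It can hedge by keeping a distribution over candidates, but committing to one candidate then costs a factor of two. To stay at two, the candidates must be nearly optimal. Nearly optimal partitions are NP-hard to find (Charikar et al., 2005). Nearly optimal fractional covers can be found, but rounding them causes a second loss. We arrange for the two losses to fall on almost disjoint sets of pairs.

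**Our results.** We give a randomized $(2+\varepsilon)$-approximation that is fixed-parameter tractable (FPT) in $k$, for every monotone norm with approximate subgradient access (Theorem 3). We also prove that factor $2-\varepsilon$ is W[1]-hard for the worst-group norm (Theorem 4). Hence two is the exact FPT threshold over this class of norms, unless W[1] has randomized FPT algorithms. The lower bound requires growing $k$ and an asymmetric norm. We make no optimality claim for $k=1$ or for $\ell_p$ norms.

**Technical approach.** Call a cover *$\sigma$-integral* if each of its sets with more than $\sigma$ vertices has weight one. We round a mixture of such covers by taking the large clusters from one member and sampling the small clusters from the average. The first choice is good for every layer, and the second is concentrated (Theorem 1).

Concentration over $L$ layers of cost about $R$ requires $\sigma^2\lesssim R/\log L$. We show that a nearly optimal $\sigma$-integral cover for one layer can be found with overhead $2^{O(R/\sigma^2)}$, which is then polynomial in $L$ (Theorem 2). A randomized search distributes layers among $k$ mixtures, and Hilbert's inequality bounds its length. For the lower bound, we use gadgets of logarithmic size. This allows the instance to contain a layer opposing every choice an algorithm could make in a gadget.

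### 1.1 Related work

**Single-layer and multilayer approximation.** The cluster LP is due to Cao et al. (2025). García-Soriano & Schohn (2026) round it within 1.3865 for one layer, and a recent preprint aims beyond its integrality gap (arXiv:2612.40007). Table 1 lists the multilayer bounds.

Table 1: Guarantees for probability weights.

| Partitions | Objective | Factor | Source |
|---|---|---|---|
| 1 | fixed $\ell_p$ | 4 | Miyauchi et al. (2026) |
| 1 | fixed $\ell_p$ | $2.030+\varepsilon$ | Anonymous (2026) |
| $k$ | monotone norm with access (3) | $2+\varepsilon$, FPT in $k$ | Theorem 3 |
| $k$ | worst-group norm | $2-\varepsilon$ is W[1]-hard | Theorem 4 |

**Choosing $k$ centers.** With unrestricted Euclidean centers, every monotone norm admits an FPT approximation scheme (Abbasi et al., 2023). With explicitly listed centers, the worst-group objective has FPT factor $3+\varepsilon$, which is tight in general metrics under Gap-ETH (Goyal & Jaiswal, 2023). Abbasi et al. (2024) improve this slightly in Euclidean space, and they use codes to prove hardness $3/2-\varepsilon$ in $\ell_1$. Our centers range over all partitions, so an algorithm cannot list them and a reduction cannot restrict them. For binary strings, approximation schemes are known for one center under the maximum (Li et al., 2002) and for $k$ centers under the sum (Fomin et al., 2020).

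**Ingredients from earlier work.** Section 3 uses the pairwise excess of Anonymous (2026) and the support-set rounding of Cao et al. (2025). Section 4 uses clean clusters, as in Bansal et al. (2004) and Cohen-Addad et al. (2023). It also builds on the combination of localization, weak regularity, and linearization with which García-Soriano & Schohn (2026) find a single cluster.

The request loop, critical radii, and subgradient sampling of Section 5.2 follow Abbasi et al. (2023). Section 5.1 is related to learning from a consistency oracle (Assos et al., 2023) and to margin bounds for threshold matrices (Forster et al., 2003). The induction in Section 6.1 adapts arguments of Barto & Kozik (2022) and Guruswami et al. (2024).

## 2 PRELIMINARIES AND MAIN RESULTS

### 2.1 Model and notation

**Layers and costs.** Let $V$ have $n$ vertices and let $\mathcal E=\binom V2$. A *layer* is a vector $a\in[0,1]^{\mathcal E}$, where separating $e$ costs $a_e$ and joining it costs $1-a_e$. We identify a partition with the indicator vector of its joined pairs. Both conventions are the complements of those in Anonymous (2026). For $y\in[0,1]^{\mathcal E}$, put
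$$D_a(y)=\sum_e\big(a_e(1-y_e)+(1-a_e)y_e\big),\qquad \operatorname{opt}(a)=\min_C D_a(C).$$
If $Y$ is a random binary vector with mean $y$, then $D_a(y)=\mathbb E\|a-Y\|_1$. Therefore
$$|D_a(y)-D_{a'}(y)|\le\|a-a'\|_1\le D_a(y)+D_{a'}(y).\tag{1}$$

**The objective.** An instance consists of rational layers $a_1,\dots,a_L$, an integer $k\le L$, and a monotone norm $f$ on $\mathbb R^L$. Its encoding length is $N$. Writing $D_\ell=D_{a_\ell}$, we minimize
$$\Phi_f(C_1,\dots,C_k)=f\Big(\big(\min_i D_\ell(C_i)\big)_{\ell\le L}\Big).\tag{2}$$
The minimum is $\mathrm{OPT}$. We call $f$ *accessible* if, for each fixed $\eta>0$, a polynomial-time procedure maps any rational $v\ge0$ to a rational $w\ge0$ with
$$f(v)\le(1+\eta)\,w\cdot v,\qquad w\cdot v'\le f(v')\quad\text{for all }v'\ge0.\tag{3}$$
Examples include the $\ell_p$ norms, the sum of the $j$ largest entries, and the worst-group norm $\max_G\sum_{\ell\in G}|v_\ell|$.

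**Covers and mixtures.** A *cover* is an explicit list of rational weights $z_S\ge0$ on nonempty sets, with $\sum_{S\ni v}z_S=1$ for each vertex $v$. Its *joining vector* is $y_{uv}=\sum_{S\ni u,v}z_S$. The cover is *$\sigma$-integral* if $z_S\in\{0,1\}$ whenever $|S|>\sigma$. A *$\sigma$-mixture* is a convex combination of $\sigma$-integral covers, given together with its members and coefficients.

**Random thresholds.** Let $\Lambda=3^{\lceil1/\eta\rceil}$, and let $\ln s$ be uniform on an interval of length $\ln\Lambda$. For $0<x\le x'$,
$$\Pr[x\le s<x']\le\eta\ln(x'/x).\tag{4}$$

### 2.2 Main results

Throughout, $\varepsilon\in(0,1)$ is a fixed rational number. The first two theorems concern the strengthened relaxation. The next two determine the threshold.

**Theorem 1 (Oblivious factor-two rounding).** *There is a constant $K=K(\varepsilon)$ with the following property. Given only a $\sigma$-mixture with joining vector $y$, a randomized polynomial-time algorithm returns a partition $C$ such that, for each layer $a$ and each $\theta>0$,*
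$$\Pr\big[D_a(C)>(2+\varepsilon)D_a(y)+K\sigma^2\theta\big]\le e^{-\theta}.$$

**Theorem 2 (Integral large clusters).** *Given a rational layer $a$ and a rational $\sigma>0$, a randomized algorithm returns a $\sigma$-integral cover whose joining vector satisfies $D_a(y)\le(1+\varepsilon)\operatorname{opt}(a)$ with probability at least $2/3$. The cover has polynomial encoding length, and the running time is $2^{O_\varepsilon(\operatorname{opt}(a)/\sigma^2)}N^{O_\varepsilon(1)}$.*

**Theorem 3 (Approximation with $k$ partitions).** *For probability weights and any accessible monotone norm $f$, a randomized algorithm returns $k$ partitions with $\Phi_f\le(2+\varepsilon)\mathrm{OPT}$ with probability at least $2/3$. Its running time is $2^{O_\varepsilon(k\log^22k)}N^{O_\varepsilon(1)}$.*

**Theorem 4 (Matching lower bound).** *For the worst-group norm, it is W[1]-hard, with parameter $k$, to distinguish $\mathrm{OPT}\le B$ from $\mathrm{OPT}>(2-\varepsilon)B$. This holds when every layer is a partition into pairs and singletons, and the groups are disjoint and have a common size depending only on $\varepsilon$.*

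**Corollary 5 (Strings and rankings).** *The approximation of Theorem 3 and the hardness gap of Theorem 4 also hold in two other settings. In the first, the outputs are $k$ arbitrary strings in $\{0,1\}^m$ and layers lie in $[0,1]^m$. In the second, the outputs are $k$ rankings, and each layer assigns nonnegative costs summing to one to the two orders of each pair.*

Sections 3–6 prove the four theorems in order. Success probabilities can be amplified by repetition.

## 3 ROUNDING A MIXTURE AT FACTOR TWO

Set $\eta=\varepsilon/24$, let the mixture be $z=\sum_\tau\lambda_\tau z^\tau$, and put $\nu=\sum_ey_e(1-y_e)$. Each pair costs at least $\min\{y_e,1-y_e\}$ in every layer, so
$$\nu\le D_a(y)\quad\text{for all }a.\tag{5}$$

### 3.1 Separating large and small sets

Given $s\ge\sigma$, call a set *large* if it has more than $s$ vertices, and *small* otherwise. Write $y_e=h_e+g_e$, where $h_e$ comes from large sets and $g_e$ from small sets. Let $p_v$ be the total weight of large sets containing $v$. We measure the interaction between the two kinds by
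$$I=\sum_{uv\in\mathcal E}(p_u+p_v)\,g_{uv}.$$
Since $h_{uv}\le\min\{p_u,p_v\}$, we have $\sum_e2h_eg_e\le I$.

**Lemma 6.** *Some $s\in[\sigma,\Lambda\sigma]$ gives $I\le2\eta\nu$.*

*Proof.* For each $v$, draw independent sets $S,S'\ni v$ according to $z$. Then
$$I=\sum_vp_v\sum_{u\ne v}g_{uv}\le\sum_v\mathbb E\big[\,|S|\,\mathbf 1[\,|S|\le s<|S'|\,]\big].$$
Choose $s\in[\sigma,\Lambda\sigma]$ as in (4). When $|S|\le|S'|$,
$$|S|\ln(|S'|/|S|)\le|S'|-|S|\le|S'\setminus S|.$$
Also $\mathbb E|S'\setminus S|=\sum_{u\ne v}y_{uv}(1-y_{uv})$. Summing over $v$ gives $\mathbb E_sI\le2\eta\nu$. □

The value of $I$ depends only on which sizes are large, so such an $s$ can be found by enumeration. Fix it.

### 3.2 One choice of large clusters for every layer

Replace each large set of $z$ by its singletons. This gives a cover $z^-$ with joining vector $g$. Round $z^-$ as follows: draw a set that meets the unassigned vertices, with probability proportional to its weight, make its unassigned vertices a part, and repeat. Call the result $C^-$.

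A pair is decided by the first drawn set that meets it. The sets meeting $e$ have weight $2-g_e$, and those containing it have weight $g_e$. Thus $C^-$ joins $e$ with probability
$$q_e=\frac{g_e}{2-g_e},\qquad\text{where}\quad 2g_e-1\le g_e^2\le q_e\le g_e.\tag{6}$$

The large support sets of a member $z^\tau$ have weight one, so they are disjoint. Let $W^\tau$ be their union, and let $h^\tau$ indicate the pairs inside them. For $\tau$ drawn from $\lambda$, we have $\mathbb Eh^\tau=h$ and $\Pr[v\in W^\tau]=p_v$.

Let $C^\tau$ consist of these large sets and the restriction of $C^-$ to $V\setminus W^\tau$. For fixed $\tau$, its expected joining vector is
$$m^\tau_e=h^\tau_e+\mathbf 1[e\cap W^\tau=\varnothing]\,q_e.$$
As in Anonymous (2026), we maximize the excess cost over layers one pair at a time:
$$\max_a\{D_a(m)-2D_a(y)\}=\sum_e\psi(m_e,y_e),\qquad \psi(m,y)=\max\{m-2y,\;2y-1-m\}.\tag{7}$$

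**Lemma 7.** *Some $\tau$ satisfies $\sum_e\psi(m_e^\tau,y_e)\le2I$.*

*Proof.* Fix $e=uv$ and omit its subscript. Replace $m^\tau$ by $h^\tau+(1-h^\tau)q$. This changes it by at most $g$, and only when $e$ meets $W^\tau$. Since $\psi$ is 1-Lipschitz in its first argument,
$$\mathbb E_\tau\psi(m^\tau,y)\le(p_u+p_v)g+h\,\psi(1,y)+(1-h)\,\psi(q,y).$$
The sum of the last two terms is the maximum of four expressions. By $y=h+g$ and (6), they satisfy
$$\begin{aligned}
h(1-2y)+(1-h)(q-2y)&\le h+g-2y\le0,\\
h(2y-2)+(1-h)(q-2y)&\le0,\\
h(2y-2)+(1-h)(2y-1-q)&=h+2g-1-(1-h)q\le2hg,\\
h(1-2y)+(1-h)(2y-1-q)&=g^2-(g+2h-1)^2-(1-h)q\le hg^2.
\end{aligned}$$
Hence $\mathbb E_\tau\psi(m^\tau,y)\le(p_u+p_v)g+2hg$. Sum over all pairs. □

**Algorithm 1** Oblivious rounding of a $\sigma$-mixture

1. Choose $s\in[\sigma,\Lambda\sigma]$ minimizing $I$.
2. Choose $\tau$ minimizing $\sum_e\psi(m^\tau_e,y_e)$.
3. Sample $C^-$ and return $C^\tau$.

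### 3.3 Concentration for the small clusters

The deviation must be bounded in terms of the fractional pairs alone, because the number of joined pairs can far exceed the cost.

**Lemma 8.** *Let $c$ be the joining vector of $C^-$, and let $\omega_e=2q_e(1-q_e)$. For $b\in[-1,1]^{\mathcal E}$ and $\theta>0$,*
$$\Pr\Big[\sum_eb_e(c_e-q_e)>4\eta\sum_e\omega_e+\frac{2s^2\theta}{\eta}\Big]\le e^{-\theta}.$$

*Proof.* If $s<2$, then $c=q=0$. Otherwise put $\Gamma=2s^2$. Consider one draw, conditioned on the earlier ones. Let $X$ and $Y$ be the sums of $b_e(c_e-q_e)$ and of $\omega_e$ over the pairs that this draw decides.

The drawn set has at most $s$ vertices, and $\sum_uq_{uv}\le s$ for each $v$. Consequently, both $Y$ and the sum of $|c_e-q_e|$ over the decided pairs are at most $\Gamma$. Given that this draw decides $e$, the variable $c_e-q_e$ has mean zero and mean absolute value $\omega_e$. It follows that
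$$\mathbb EX=0,\qquad \mathbb EX^2\le\Gamma\,\mathbb EY,\qquad \mathbb EY^2\le\Gamma\,\mathbb EY.$$

Let $Z=(\eta X-4\eta^2Y)/\Gamma$. Since $\eta\le1/4$, we have $|Z|\le1$ and
$$\mathbb Ee^Z\le1+\mathbb EZ+\mathbb EZ^2\le1+(-4\eta^2+2\eta^2+32\eta^4)\,\mathbb EY/\Gamma\le1.$$
The product of $e^Z$ over all draws therefore has expectation at most one. Every pair is decided exactly once, so Markov's inequality gives the claim. □

*Proof of Theorem 1.* Lemmas 6 and 7 and (7) give $D_a(m^\tau)\le2D_a(y)+4\eta\nu$ for every $a$. The difference $D_a(C^\tau)-D_a(m^\tau)$ has the form in Lemma 8, with $b_e=(1-2a_e)\mathbf 1[e\cap W^\tau=\varnothing]$. Moreover,
$$\sum_e\omega_e\le4\sum_eg_e(1-g_e)=4\sum_e\big(g_e(1-y_e)+g_eh_e\big)\le4\nu+2I\le5\nu.$$
By (5), with probability at least $1-e^{-\theta}$,
$$D_a(C^\tau)\le(2+24\eta)D_a(y)+(2\Lambda^2/\eta)\,\sigma^2\theta.\qquad\square$$

## 4 MAKING THE LARGE CLUSTERS INTEGRAL

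We use three known algorithms. Each runs in polynomial time for fixed accuracy.

* **(T1)** A partition of cost at most $4\operatorname{opt}(a)$ can be computed (Miyauchi et al., 2026).
* **(T2)** A cover of cost at most $(1+\eta)\operatorname{opt}(a)$ can be computed with any prescribed success probability below one (Abbasi et al., 2026; see Anonymous, 2026, Lemma 6).
* **(T3)** Given a symmetric $M\in[-1,1]^{U\times U}$ and $\xi>0$, one can partition $U$ into at most $J(\xi)$ classes with the following property. The blockwise average $\bar M$ satisfies $|\mathbf 1_X^\top(M-\bar M)\mathbf 1_X|\le\xi|U|^2$ for all $X\subseteq U$ (Frieze & Kannan, 1999; deterministically by Alon & Naor, 2006).

Set $a_{vv}=1$, $d_v=\sum_ua_{uv}$, and $d(X)=\sum_{v\in X}d_v$. Let $M_{uv}=2a_{uv}-1$ for $u\ne v$, let $M_{vv}=0$, and define the *gain* $G(X)=\frac12\mathbf 1_X^\top M\mathbf 1_X$. Every cover satisfies
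$$D_a(y)=\sum_ea_e-\sum_Sz_SG(S).\tag{8}$$
In a partition, turning a vertex $v$ of a part $S$ into a singleton increases the cost by
$$\sum_{u\in S\setminus v}M_{uv}=2\sum_{u\in S}a_{uv}-|S|-1\le\min\{d_v,|S|\}.\tag{9}$$

### 4.1 An approximation scheme for large degrees

**Lemma 9.** *For fixed $\eta\in(0,1)$ and given $\Delta>0$, an algorithm running in time $2^{O_\eta(\operatorname{opt}(a)/\Delta^2)}N^{O_\eta(1)}$ returns, with probability at least $1/2$, a partition of cost at most*
$$(1+\eta)\operatorname{opt}(a)+\sum_{v:\,d_v<\Delta}d_v.$$

*Proof.* Put $\kappa=\eta/576$ and $\gamma=\kappa^2$. Let $C^*$ be an optimal partition, and compute $P$ by (T1). Let $\pi(v)$ be the cost under $P$ of the pairs containing $v$, and extend $\pi$ additively to sets. Then $\pi(V)\le8\operatorname{opt}(a)$.

*Step 1: clean parts.* Call $A\in P$ *clean* if $\pi(A)\le\kappa|A|^2$. For clean $A$, put $t_A=4\pi(A)/|A|$. Then
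$$t_A\le|A|/6,\qquad \sum_{A\text{ clean}}t_A^2\le16\kappa\,\pi(V)\le128\kappa\operatorname{opt}(a).\tag{10}$$
Making $A$ a separate part of $C^*$ changes only pairs that meet $A$, and these pairs then cost at most $\pi(A)$. By optimality, they also cost at most $\pi(A)$ under $C^*$.

On a pair where $P$ and $C^*$ differ, the two costs sum to one. So at most $2\pi(A)$ such pairs meet $A$. Writing $C^*(v)$ for the part containing $v$, we get $\sum_{v\in A}|C^*(v)\triangle A|\le4\pi(A)$. Hence some $S_A\in C^*$ has $|S_A\triangle A|\le t_A$. More than half of $S_A$ lies in $A$, so the parts $S_A$ are distinct. Call the other parts of $C^*$ *residual*.

*Step 2: locating the residual parts.* Let $A_v$ be the part of $P$ containing $v$, and define
$$Z=\{v:\ \kappa d_v\le\pi(v)+\pi(A_v)/|A_v|\}.$$
Summing the defining inequality gives
$$d(Z)\le2\pi(V)/\kappa\le16\operatorname{opt}(a)/\kappa.\tag{11}$$

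We claim that every vertex $v$ of a residual part lies in $Z$. Write $A=A_v$, and note that $d_v\le|A|+\pi(v)$. If $A$ is not clean, the claim follows at once. If $A$ is clean, then $C^*$ separates $v$ from $A\cap S_A$, so the pairs at $v$ cost at least $|A|-t_A-\pi(v)$. Moving $v$ into $S_A$ would make them cost at most $\pi(v)+t_A$. Optimality and (10) give $|A|\le3\pi(v)$. Thus $d_v\le4\pi(v)$ and $v\in Z$.

*Step 3: pruning.* For the analysis, repeatedly turn a vertex $v$ of a current nonsingleton residual part $S$ into a singleton whenever
$$d_v<\Delta,\qquad\text{or}\qquad|S|<\gamma d_v,\qquad\text{or}\qquad\sum_{u\in S}a_{uv}<(\tfrac12+\gamma)|S|.$$
By (9), the first two cases cost at most $d_v$ and $\gamma d_v$, respectively. In the third case, $|S|>2(1-2\gamma)\sum_{u\in S}a_{uv}$, so the cost is at most $4\gamma d_v$. In total, pruning costs at most $4\gamma d(Z)+\sum_{d_v<\Delta}d_v$.

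Call the surviving nonsingleton residual parts *cores*. For $u,v$ in a core $S$, we have $d_v\ge\Delta$ and $\gamma d_v\le|S|\le2d_v$, as well as
$$\sum_{x\in S}a_{vx}a_{xu}\ge\sum_{x\in S}(a_{vx}+a_{xu}-1)\ge2\gamma|S|\ge2\gamma^2d_v.$$
Each $x\in S$ has $d_x\le|S|/\gamma\le2d_v/\gamma$. Therefore $S$ is contained in the computable set
$$U_v=\Big\{u:\ \sum_{x:\,d_x\le2d_v/\gamma}a_{vx}a_{xu}\ge2\gamma^2d_v\Big\}.$$
Over all $u$, the sums in this definition total at most $2d_v^2/\gamma$. Hence $|U_v|\le d_v/\gamma^3\le|S|/\gamma^4$.

*Step 4: seeds.* Independently make each $v\in Z$ with $d_v\ge\Delta$ a *seed* with probability $\min\{1,1/(\gamma^2d_v)\}$. The expected number of seeds is at most $d(Z)/(\gamma\Delta)^2$. A core $S$ contains no seed with probability at most $e^{-1/\gamma}\le\gamma$, and dissolving it costs at most $d(S)$.

By Markov's inequality, with probability at least $1/2$ there are at most $4d(Z)/(\gamma\Delta)^2$ seeds and dissolving all unseeded cores costs at most $4\gamma d(Z)$. We assume this event. If there are too many seeds, the algorithm returns $P$.

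*Step 5: profiles.* For each seed $v$, apply (T3) to $M$ on $U_v$ with $\xi=\gamma^9$, and write $J=J(\xi)$. A *profile* gives each class a demand $\lceil j\xi|U_v|/J\rceil$, where the integer $0\le j\le J/\xi$ may depend on the class. There are $O_\eta(1)$ profiles per seed. A subset of $U_v$ *realizes* a profile if it meets every demand exactly.

If $v$ lies in a core $S$, then rounding the class counts down gives a profile realized by some $S'\subseteq S$ with $|S\setminus S'|\le\xi|U_v|$. Any set $X$ realizing this profile has the same quadratic form under $\bar M$ as $S'$. Therefore
$$G(X)\ge G(S')-\xi|U_v|^2\ge G(S)-2\xi|U_v|^2\ge G(S)-2\gamma|S|^2\ge G(S)-4\gamma d(S).\tag{12}$$

*Step 6: assembling a partition.* Enumerate all ways to choose one profile per seed. By (11), there are $2^{O_\eta(\operatorname{opt}(a)/\Delta^2)}$ choices. For each choice, look for pairwise disjoint sets of two kinds:

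* for each seed $v$, a set $X_v$ realizing its profile;
* for each clean $A$, a set $X_A$ with $|X_A\setminus A|\le t_A$ and $|A\setminus X_A|\le t_A$.

Among such families, maximize $\sum_A\mathbf 1_A^\top M\mathbf 1_{X_A}$. This is a minimum-cost flow problem. Each vertex goes to at most one class of a seed, or to the inside or outside share of one clean part, and each destination has integer lower and upper bounds. Make unassigned vertices singletons, and return the cheapest partition found.

To analyze the output, give one seed of each seeded core the profile from Step 5, and give all other seeds zero demands. The sets $S'$ and $S_A$ form a feasible family for this choice. For every set $X$,
$$\big|G(X)-\mathbf 1_A^\top M\mathbf 1_X+G(A)\big|\le\tfrac12|X\triangle A|^2.$$
The maximizing family therefore has $\sum_AG(X_A)\ge\sum_AG(S_A)-3\sum_At_A^2$.

Combine this with (8), (12), and the losses in Steps 3 and 4. Apart from the term $\sum_{d_v<\Delta}d_v$, the cost exceeds $\operatorname{opt}(a)$ by at most
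$$12\gamma d(Z)+3\sum_At_A^2\le(192+384)\,\kappa\operatorname{opt}(a)=\eta\operatorname{opt}(a).\qquad\square$$

### 4.2 Splitting the vertices by degree

*Proof of Theorem 2.* Set $\eta=\varepsilon/8$ and $s_0=\sigma/(2\Lambda)$. For $s\in[s_0,\sigma/2]$, let $V_-=\{v:d_v\le s\}$ and $V_+=V\setminus V_-$. Write $a^-$ and $a^+$ for the induced layers, and $\chi$ for the total weight $a_{uv}$ between the two sides.

Let $v$ lie in a part $S$ of an optimal partition, and let $\pi^*(v)$ be the cost of the pairs at $v$. Then $|d_v-|S||\le\pi^*(v)$. Optimality and (9) give $d_v\ge|S|/2$. Hence $|\ln(d_v/|S|)|\le2\pi^*(v)/|S|$.

By (4), a random $s$ separates two vertices $u,v\in S$ with probability at most $2\eta(\pi^*(u)+\pi^*(v))/|S|$. These probabilities total at most $4\eta\operatorname{opt}(a)$. So some $s$ satisfies
$$\operatorname{opt}(a^-)+\operatorname{opt}(a^+)+\chi\le(1+4\eta)\operatorname{opt}(a).$$
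We try all of the at most $n+1$ splits and keep the cheapest result.

On $V_-$, apply (T2). A support set with $|S|>\sigma\ge2s$ has
$$G(S)\le|S|(s-1)-\tbinom{|S|}2\le0.$$
By (8), replacing it by singletons does not increase the cost. If $V_-$ is nonempty, then $\sigma\ge2$, so the resulting cover is $\sigma$-integral.

On $V_+$, apply Lemma 9 with $\Delta=\eta s_0$. Its running time is as required, since $\operatorname{opt}(a^+)\le\operatorname{opt}(a)$. A vertex of $V_+$ with induced degree below $\Delta$ sends weight at least $s_0/2$ to $V_-$. The additive term in Lemma 9 is therefore at most $2\eta\chi$.

The union of the two solutions costs at most $(1+2\eta)(1+4\eta)\operatorname{opt}(a)\le(1+\varepsilon)\operatorname{opt}(a)$. A constant number of repetitions gives success probability $2/3$. □

## 5 CONSTRUCTING $k$ MIXTURES

Set $\eta=\varepsilon/30$. We maintain one mixture for each unknown optimal partition $O$. A *request* is a pair $(a,r)$ consisting of a layer and a radius. It is *valid* for $O$ if $D_a(O)\le r$.

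### 5.1 Harmonic averaging for one partition

A *phase* starts with a request $(a^{(0)},r_0)$, and we write $R=r_0$. Later requests $(a^{(t)},r_t)$ in the phase will satisfy $r_t\le R/\eta$. With $K=K(\eta)$ from Theorem 1, fix a rational $\sigma$ such that
$$\eta R/4\le K\sigma^2\ln(4kL)\le\eta R.\tag{13}$$

**Lemma 10.** *Suppose requests $0,\dots,t$ of a phase are valid for one partition $O$, and $t=O_\varepsilon(1)$. In time $N^{O_\varepsilon(1)}$, with probability at least $1/2$, we can find a $\sigma$-mixture whose joining vector $x$ satisfies $D_{a^{(j)}}(x)\le r_j+\eta R$ for all $j\le t$.*

*Proof.* Take a net of probability vectors $\lambda$ on $\{0,\dots,t\}$ with $\ell_1$-mesh $\eta^2/12$. The layer $a_\lambda=\sum_j\lambda_ja^{(j)}$ has $\operatorname{opt}(a_\lambda)\le\lambda\cdot r\le R/\eta$. Apply Theorem 2 to it with accuracy $\eta^2/3$, obtaining a joining vector $x_\lambda$. By (13), $\operatorname{opt}(a_\lambda)/\sigma^2=O_\varepsilon(\log 2L)$, so each call takes polynomial time. Amplify so that all calls succeed together with probability at least $1/2$.

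Let $v_\lambda=(D_{a^{(j)}}(x_\lambda)-r_j)_j$. Then $\lambda\cdot v_\lambda\le\eta R/3$. By (1), $\|a^{(j)}-a_\lambda\|_1\le2R/\eta$, and hence $\|v_\lambda\|_\infty\le4R/\eta$. So for every probability vector $\lambda'$, some net point $\lambda$ has $\lambda'\cdot v_\lambda\le2\eta R/3$.

By the minimax theorem, some convex combination of the $v_\lambda$ has all entries at most $2\eta R/3$. Moving its coefficients to a second net of the same mesh adds at most $\eta R/3$. Both nets have size $O_\varepsilon(1)$, so enumeration finds the mixture. □

Let $x_t$ be the vector given by Lemma 10 for requests $0,\dots,t-1$. Before request $t$ arrives, the phase *proposes* the $\sigma$-mixture with joining vector
$$y_t=\frac1{H_t}\sum_{s=1}^t\frac{x_s}{t-s+1/2},\qquad H_t=\sum_{s=1}^t\frac1{t-s+1/2}\ge\ln t.\tag{14}$$

**Lemma 11.** *Suppose requests $0,\dots,T$ of a phase are valid for $O$, the calls to Lemma 10 succeed, and $D_{a^{(t)}}(y_t)\ge r_t+2\eta R$ for $1\le t\le T$. Then $T\le\exp(18/\eta^2)$.*

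*Proof.* For $1\le s,t\le T$, put $F_{st}=D_{a^{(t)}}(x_s)-r_t-\eta R$. When $s>t$, we have $F_{st}\le0$ and $t-s+1/2<0$. The hypothesis and (14) therefore give
$$\sum_{s,t}\frac{F_{st}}{t-s+1/2}\ge\eta R\sum_tH_t\ge\eta RT(\ln T-1).\tag{15}$$

Define $\xi_s=|x_s-O|$ and $\alpha_t=|a^{(t)}-O|$ coordinatewise. Since $O$ is binary,
$$D_{a^{(t)}}(x_s)=\|\xi_s\|_1+\|\alpha_t\|_1-2\langle\xi_s,\alpha_t\rangle.$$
Thus $F_{st}=\langle\phi_s,\zeta_t\rangle$, where
$$\phi_s=\Big(\xi_s,\ \frac{\|\xi_s\|_1}{\sqrt R},\ \sqrt R\Big),\qquad
\zeta_t=\Big(-2\alpha_t,\ \sqrt R,\ \frac{\|\alpha_t\|_1-r_t-\eta R}{\sqrt R}\Big).$$
By (1), $\|\xi_s\|_1\le D_{a^{(0)}}(x_s)+R\le3R$. Validity gives $\|\alpha_t\|_1\le r_t\le R/\eta$. All entries of $\xi_s$ and $\alpha_t$ lie in $[0,1]$, so $\|\phi_s\|_2^2\le13R$ and $\|\zeta_t\|_2^2\le2R/\eta^2$.

For every integer $j$, we have $1/(j+\frac12)=-i\pi\int_0^1e^{2\pi i(j+1/2)\theta}\,d\theta$. Cauchy–Schwarz and Parseval then give Hilbert's inequality:
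$$\Big|\sum_{s,t}\frac{\langle\phi_s,\zeta_t\rangle}{t-s+1/2}\Big|\le\pi\Big(\sum_s\|\phi_s\|_2^2\Big)^{1/2}\Big(\sum_t\|\zeta_t\|_2^2\Big)^{1/2}\le\frac{17RT}\eta.$$
Comparing with (15) gives $\ln T\le1+17/\eta^2$. □

### 5.2 Distributing the requests

Fix optimal partitions $O_1,\dots,O_k$, and put $o_\ell=\min_iD_\ell(O_i)$. We have $\mathrm{OPT}=0$ exactly when all layers are partitions and at most $k$ of them are distinct, which is easy to check. Otherwise $|\log\mathrm{OPT}|$ is polynomially bounded. By trying powers of two, we may assume we know $B$ with $\mathrm{OPT}\le B\le2\,\mathrm{OPT}$.

**Critical radii.** Let $\tilde f(v)=w\cdot v$ be the estimate from (3). Let $\mathbf 1_{\ell,r}$ indicate the layers within $\ell_1$-distance $r$ of $a_\ell$, and let $u_\ell$ be the least $r>0$ with $r\tilde f(\mathbf 1_{\ell,r})\ge B$. Then
$$o_\ell\le2u_\ell,\qquad rf(\mathbf 1_{\ell,r})\le2B\quad\text{for }r<u_\ell.\tag{16}$$
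The second bound follows from the definition. If the first failed, (1) would give $o_{\ell'}>u_\ell$ for every layer $\ell'$ within distance $u_\ell$ of $a_\ell$. This would force $\mathrm{OPT}>B$.

**Initial requests.** Scan the layers by increasing $u_\ell$. Select $\ell$ if its distance from every previously selected layer exceeds $4u_\ell$. By (1) and (16), the selected layers use different optimal partitions. After renaming the partitions, the $i$th selected layer $\ell_i$ gives a request $(a_{\ell_i},2u_{\ell_i})$ that is valid for $O_i$.

**Estimated costs.** Suppose index $i$ has a current phase with radius $R_i$ and proposal $y^i$. Define
$$c_{\ell i}=D_\ell(y^i)+\eta R_i,\qquad c_\ell=\min_ic_{\ell i}.$$
An index without a phase has $c_{\ell i}=\infty$. The term $\eta R_i$ pays for the additive error in Theorem 1.

**Algorithm 2** One run for $k$ partitions

1. For each selected layer $\ell_i$, start a phase at index $i$ with $(a_{\ell_i},2u_{\ell_i})$.
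2. Repeat the following $O_\varepsilon(k\log2k)$ times.
   * Round every proposal by Algorithm 1 and record the solution, using arbitrary partitions for indices without a phase.
   * Obtain $w$ from (3) for $v=c$. Draw $\ell$ with probability proportional to $w_\ell c_\ell$, and draw $i\in[k]$ uniformly.
   * Set $r=c_\ell/(1+6\eta)$. If $i$ has no phase or $r<R_i/2$, start a new phase at $i$ with $(a_\ell,r)$. Otherwise append $(a_\ell,r)$ to the current phase. Update the proposal at $i$.

*Proof of Theorem 3.* Put $\beta=\eta/(4k)$. Call $\ell$ a *witness* if $c_\ell\ge\beta u_\ell$ and $c_\ell\ge(1+6\eta)o_\ell$. A run is *correct so far* if all calls to Lemma 10 have succeeded and every draw has produced a witness $\ell$ and an index $i$ with $D_\ell(O_i)=o_\ell$. All requests in such a run are valid.

*Bounds on the estimates.* In a correct run, the proposal at $i$ costs at most $(1+\eta)R_i$ in the first layer of its phase, and $O_i$ costs at most $R_i$ there. Two applications of (1) give
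$$c_{\ell i}\le D_\ell(O_i)+3R_i.\tag{17}$$
Every layer $\ell$ is within distance $4u_\ell$ of a selected layer $\ell_i$ with $u_{\ell_i}\le u_\ell$. Radii never increase, so $R_i\le2u_\ell$. Then (17) gives
$$c_\ell\le12u_\ell.\tag{18}$$

*A correct run has few draws.* An appended request has $r\ge R_i/2$ and $(1+6\eta)r\le c_{\ell i}$. Hence $D_\ell(y^i)\ge r+2\eta R_i$, and (17) gives $r\le R_i/\eta$. By Lemma 11, each phase has $O_\varepsilon(1)$ requests.

Now take any two drawn requests $(a_\ell,r)$ and $(a_{\ell'},r')$ for the same index. Their layers are within distance $r+r'$. At the time $\ell$ is drawn, (1) and (18) give
$$(1+6\eta)r=c_\ell\le r+r'+12u_{\ell'}\le r+(1+24/\beta)r'.$$
The last step uses $r'\ge\beta u_{\ell'}/2$, which holds because $\ell'$ is a witness when it is drawn. Thus $r/r'=O(k/\eta^2)$. Each new phase at least halves the radius, so an index has $O_\varepsilon(\log2k)$ phases. A correct run therefore has $O_\varepsilon(k\log2k)$ draws. We make the loop longer than this bound.

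*Witnesses are likely while the estimates are poor.* Consider the layers with $c_\ell<\beta u_\ell$ whose estimate is attained at a given index $i$. Let $\ell$ have the largest estimate among them. By (1), they all lie within distance $2c_\ell\le c_\ell/\beta<u_\ell$ of $a_\ell$. Applying (16) with $r=c_\ell/\beta$, the restriction of $c$ to these layers has norm at most $2\beta B$.

Over all indices, such layers contribute at most $2k\beta B\le\eta\,\mathrm{OPT}$ to $w\cdot c$. Layers with $c_\ell<(1+6\eta)o_\ell$ contribute at most $(1+6\eta)\mathrm{OPT}$. So whenever
$$w\cdot c>(1+8\eta)\mathrm{OPT},\tag{19}$$
a witness is drawn with probability at least $\eta/2$. The run then stays correct for another step with probability at least $\eta/(4k)$.

*The output.* Initialization succeeds with probability at least $2^{-k}$. Hence, with probability at least $2^{-O_\varepsilon(k\log^22k)}$, a correct run reaches a state where (19) fails. In that state, $f(c)\le(1+\eta)(1+8\eta)\mathrm{OPT}$.

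Apply Theorem 1 with accuracy $\eta$ and $\theta=\ln(4kL)$. By (13) and a union bound, with probability at least $3/4$,
$$D_\ell(C_i)\le(2+\eta)D_\ell(y^i)+\eta R_i\le(2+\eta)c_{\ell i}$$
for every layer $\ell$ and every index $i$ that has a phase.

Perform $2^{O_\varepsilon(k\log^22k)}$ runs for each value of $B$. Abandon a run if it selects more than $k$ layers, fails to produce a mixture, or exceeds the time bound of a correct run. Mixture coefficients come from finite sets depending only on $\varepsilon$, so all numbers have polynomial length. Return the recorded solution with the smallest value of $\tilde f$. With probability at least $2/3$, its cost is at most
$$(2+\eta)(1+\eta)^2(1+8\eta)\,\mathrm{OPT}\le(2+\varepsilon)\,\mathrm{OPT}.\qquad\square$$

## 6 THE MATCHING LOWER BOUND

A 2CSP has a set of variables over an alphabet $\Sigma$, with constraints on pairs of variables. It is *$r$-list satisfiable* if each variable can be given at most $r$ values so that every constraint is satisfied by some choice from its two lists. We use the following theorem of Guruswami et al. (2024, Theorem 14 of the arXiv version).

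* **(T4)** For every fixed $r$, it is W[1]-hard, parameterized by the number of variables, to distinguish satisfiable 2CSPs from those that are not $r$-list satisfiable.

### 6.1 From local lists to variable lists

Call an assignment to a set of variables *proper* if it satisfies all constraints inside that set.

**Lemma 12.** *For all integers $s\ge1$ and $h\ge0$, there are integers $\alpha\le\beta$ and $r$ such that a 2CSP is $r$-list satisfiable whenever it has lists of the following kind.*

1. *Each variable set $S$ with $|S|\le\beta$ has a list $\mathcal L_S$ of at most $s$ proper assignments.*
2. *Each variable set $T$ with $|T|\le\alpha$ has a list $\mathcal H_T$ of at most $h$ proper assignments.*
3. *Whenever $T\subseteq S$, some member of $\mathcal L_S$ restricts to a member of $\mathcal H_T$.*

*Proof.* We use induction on $h$. For $h=0$, take $\alpha=\beta=0$ and $r=1$; condition 3 cannot hold. Given $\alpha',\beta',r'$ for $h-1$, set
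$$\alpha=2\alpha'+2,\quad\mu=2^{\beta'},\quad\omega=\beta'+\mu\alpha,\quad\beta=(s+1)\omega,\quad r=\max\{r',s\mu\}.$$

For each variable $x$, we first build a set $V_x$ of at most $s\mu$ values with this property:

$(*)$ Let $W\ni x$ have at most $\omega$ variables, and let $Q$ contain at most $\mu$ values outside $V_x$. Then there is $S\supseteq W$ with $|S|\le\beta$ such that no member of $\mathcal L_S$ gives $x$ a value in $Q$.

Start with $V_x=\varnothing$. While some pair $(W,Q)$ violates $(*)$, add $Q$ to $V_x$. If this happened $s+1$ times, the list of the union of those sets $W$ would give $x$ a value in each of $s+1$ disjoint sets. That is impossible, so $|V_x|\le s\mu$.

*Case 1.* Suppose some variable $x$ has the following property. Every $T'$ with $|T'|\le\alpha'$ has a superset $T\ni x$ of size at most $\alpha$ and a member $\varphi_{T'}\in\mathcal H_T$ with $\varphi_{T'}(x)\notin V_x$. Fix these choices, and let $\mathcal H'_{T'}$ be the restriction of $\mathcal H_T\setminus\{\varphi_{T'}\}$ to $T'$.

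For $|S'|\le\beta'$, let $W$ be the union of $S'$ and the sets $T$ chosen for its subsets $T'$. Let $Q$ consist of the corresponding values $\varphi_{T'}(x)$. Take $S$ from $(*)$, and let $\mathcal L'_{S'}$ be the restriction of $\mathcal L_S$ to $S'$. For each such $T'$, some member of $\mathcal L_S$ restricts to a member of $\mathcal H_T$, and that member cannot be $\varphi_{T'}$. The new lists therefore satisfy the three conditions for $h-1$, and the induction hypothesis applies.

*Case 2.* Otherwise, every variable $x$ has a set $T'_x$ of size at most $\alpha'$ with the opposite property. For every $T\supseteq T'_x\cup\{x\}$ of size at most $\alpha$, all members of $\mathcal H_T$ give $x$ a value in $V_x$.

For a constraint on $x$ and $y$, take $T=T'_x\cup T'_y\cup\{x,y\}$. Condition 3 with $S=T$ shows that $\mathcal H_T$ is nonempty. Any of its members satisfies the constraint with values from $V_x$ and $V_y$. □

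### 6.2 The reduction

*Proof of Theorem 4.* Put $\gamma=\varepsilon/4$ and $s=\lceil2/\gamma^2\rceil$, and choose an even integer $t\ge1/\gamma$. Take $\alpha,\beta,r$ from Lemma 12 with $h=st$, and start from an instance of (T4). A *gadget* is a set of at most $\beta$ variables. Let $k$ be the number of gadgets.

*Codes and lists.* Let $m=\lfloor8\gamma^{-4}\ln|\Sigma|^\beta\rfloor+1$, so that $2^m$ is polynomial in $|\Sigma|$. By Hoeffding's inequality, fewer than $2^m/|\Sigma|^\beta$ strings in $\{\pm1\}^m$ have inner product above $\gamma^2m/2$ with a given string. A greedy search therefore finds $|\Sigma|^\beta$ codewords with pairwise inner products at most $\gamma^2m/2$.

In each gadget $S$, give the proper assignments distinct codewords. For $w\in\{\pm1\}^m$, let $\mathcal L_S(w)$ consist of the proper assignments whose codewords have inner product above $\gamma m$ with $w$. Suppose this list has $j$ members. Applying Cauchy–Schwarz to $w$ and the sum of their codewords gives
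$$(j\gamma m)^2\le m\,(jm+j^2\gamma^2m/2),$$
so $j\le s$.

*Layers.* The vertex set is a union of disjoint pairs. There are $m$ *free pairs*, and each gadget has its own block of $m$ *address pairs*. The *string* of a partition records $+1$ for each joined free pair and $-1$ for each separated one.

For a gadget $S$ and a string $w$, let $P(S,w)$ be the partition that joins the address pairs of $S$, has string $w$, and joins nothing else. Let the layer $[S,w]$ be the partition $P(S,-w)$. On the free pairs, a partition with string $w'$ pays $(m+\langle w,w'\rangle)/2$ in this layer.

*Groups.* Each group has $t$ layers and receives its own copies of them. There are two kinds.

* For each gadget $S$, one group has $t/2$ copies of $[S,\mathbf 1]$ and $t/2$ copies of $[S,-\mathbf 1]$.
* A sequence $[S_1,w_1],\dots,[S_t,w_t]$, with repetitions allowed, forms a group if there is $T\subseteq\bigcap_jS_j$ with $|T|\le\alpha$ such that the restrictions of the lists $\mathcal L_{S_j}(w_j)$ to $T$ are pairwise disjoint.

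There are at most $k+(k2^m)^t$ groups. The construction takes polynomial time for fixed $\varepsilon$, and $k$ depends only on $\varepsilon$ and the number of variables.

*Completeness.* Given a satisfying assignment $\varphi$, choose for each gadget $S$ the partition $P(S,w)$, where $w$ is the codeword of $\varphi|_S$. A group of the first kind costs at most $tm/2$.

In a group of the second kind, $\varphi|_T$ belongs to at most one restricted list. So $\varphi|_{S_j}\in\mathcal L_{S_j}(w_j)$ for at most one $j$. That layer costs at most $m$, and each other layer costs at most $(1+\gamma)m/2$. Therefore
$$\mathrm{OPT}\le B:=(1+2\gamma)\,tm/2.$$

*Soundness.* Suppose some $k$ partitions give every group cost below $tm$. Say that a partition *sits at* $S$ if it pays less than $m$ on the address pairs in the layers of $S$. The address patterns of two gadgets differ on $2m$ pairs, so a partition sits at no more than one gadget. The groups of the first kind force some partition to sit at each gadget. Hence exactly one sits at each $S$; let $w_S$ be its string.

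The layer $[S,w_S]$ costs at least $m$ under every chosen partition. The partition at $S$ pays $m$ on the free pairs, and every other partition pays at least $m$ on the address pairs. Consequently, no group consists entirely of such layers.

Put $\mathcal L_S=\mathcal L_S(w_S)$. Fix $T$ with $|T|\le\alpha$, and consider the restrictions to $T$ of the lists $\mathcal L_S$ with $S\supseteq T$. No $t$ of them, with repetitions allowed, are pairwise disjoint. In particular, none is empty. Let $\mathcal H_T$ be the union of a maximal pairwise disjoint family of these restrictions. It has at most $st$ members and meets every one of the restrictions. By Lemma 12, the 2CSP is $r$-list satisfiable.

Thus an instance that is not $r$-list satisfiable gives $\mathrm{OPT}\ge tm=2B/(1+2\gamma)>(2-\varepsilon)B$. □

*Proof of Corollary 5.* Encode a ranking by the orientations of its pairs, so that both problems have costs of the form $D_a$. For one layer, the best string is obtained by rounding each coordinate. A $(1+\eta)$-approximate ranking can be found in polynomial time (Kenyon-Mathieu & Schudy, 2007).

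Use these algorithms in place of Theorem 2. Every mixture in Section 5 is then a distribution over integral solutions. The four inequalities in Lemma 7, with $g=q=0$, show that the member minimizing the sum in (7) costs at most $2D_a(y)$ for every $a$. This replaces Theorem 1, and the rest of Section 5 applies unchanged.

For hardness with strings, use one coordinate for each free or address pair. For rankings, place those pairs consecutively in a fixed order, and let the internal order of each pair encode whether it is joined. The completeness costs are unchanged, and the soundness argument uses only the costs on these pairs. □

## 7 CONCLUSION

For probability weights and general accessible monotone norms, factor two is the FPT approximation threshold for choosing $k$ partitions, unless W[1] has randomized FPT algorithms. The threshold is the same as for binary strings, whose single-layer problem is trivial. The APX-hardness of correlation clustering therefore adds nothing to the optimal factor in this setting.

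Several questions are outside our results. Theorem 1 needs integral large clusters and has an additive term, so it does not decide whether arbitrary covers admit the universal factor-two rounding asked about by Anonymous (2026). Theorem 4 does not determine the best factor for $\ell_p$ norms or for fixed $k$. Finally, the exponent of the input length in Theorem 3 grows rapidly with $1/\varepsilon$, and we do not know whether it can be made independent of $\varepsilon$.
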